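# Regional extremes of Pareto-mixture processes with a changing dominant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Pareto-mixture process with spatially varying weights, different factors can dominate the tail in different parts of a region. We ask how often such a process exceeds its local $n$-period return level, or sets a record, somewhere in the region. On a connected region, both probabilities are of order $1/n$ if and only if the set of dominant factors never changes, and we find their order for arbitrary continuous weights. Under a transversality condition, each is asymptotic to a constant times $(\ln\ln n)^r/n$, where $r$ is the largest number of independent ties among the dominant weights. The constants are sums over the flags of certain polytopes. A typical event is confined to a thin set near, but not on, a boundary between dominance regions. In the plane, an isolated junction of three regions contributes $3e^{-2}$ to the first constant and $(51+8\ln 2)/81$ to the second, whatever the underlying Gaussian field.

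## 1 Introduction

Regional risk is often measured by the chance that a local threshold is crossed at some point of a region. Let $X_1,X_2,\ldots$ be independent copies of a process $X$ on a compact set $D\subset\mathbb R^p$, with continuous marginal distribution functions $F_s$. For $A\subset D$, define

$$
\begin{aligned}
\vartheta_n(A)&=n\Pr\big[F_s\{X_n(s)\}>1-1/n\ \text{ for some } s\in A\big],\\
\varrho_n(A)&=n\Pr\big\{X_n(s)>\max_{m<n}X_m(s)\ \text{ for some } s\in A\big\}.
\end{aligned}\tag{1}
$$

The first quantity is the extremal coefficient of $A$ at return period $n$. The second is the expected number of replicates, out of $n$, that hold the record somewhere in $A$. Both depend only on the copulas of $X$. In the domain of attraction of a continuous max-stable process, $\vartheta_n(D)$ has a finite limit. So does $\varrho_n(A)$ for finite $A$; see Dombry et al. (2015, Proposition 2.1 and Theorem 4.1).

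Common factors give tractable tail dependent models for spatial data (Krupskii, Huser and Genton, 2018). Nonstationary versions let the effect of the factors vary in space (Mondal et al., 2024; Shi et al., 2024). Krupskii (2026) studies the Pareto mixtures $P^{1/\nu(s)}Z(s)$. On the logarithmic scale, Model M2 of that paper is

$$
W(s)=Z^*(s)+\alpha_0E_0+\beta(s)E_1,\qquad \beta(s)=\exp(\beta_0+\beta_1s_1+\beta_2s_2),\tag{2}
$$

where $Z^*$ is a standard Gaussian field and $E_0,E_1$ are standard exponential variables. Proposition 4 there shows that two sites are tail dependent if they lie on the same side of the line $\beta(s)=\alpha_0$, and tail independent if they lie on opposite sides. The line itself is not treated, although it crosses the domain in that paper's simulation design. We ask what this line does to the coefficients (1).

The related results that we know for factor and scale constructions concern finitely many fixed sites (Krupskii and Genton, 2018; Engelke et al., 2019; Zhang et al., 2023). Campbell et al. (2026) study the excursion sets of mixture fields, but we know of no result on (1) when the dominant factor changes. Limits at fixed sites cannot give the answer, because the relevant sites turn out to move with $n$.

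There is a parallel in convex geometry. Without the spatial field, (1) measures the wet part of the factor distribution and counts vertices of the convex hull of a sample (Bárány and Larman, 1988). For uniform points in a polytope, these quantities involve a power of $\ln n$ and the number of flags (Schütt, 1991; Bárány and Buchta, 1993). For general distributions, they can be compared only with a logarithmic loss (Bárány et al., 2020). We borrow from this literature the decomposition into scales and flags. Its theorems do not give the asymptotics below.

We work with any number of factors,

$$
X(s)=Z(s)\prod_{j=1}^kP_j^{a_j(s)}.\tag{3}
$$

Section 2 gives the order of both coefficients for all continuous weights, their exact asymptotics, and the location of a typical event. Section 3 evaluates the constants in special cases, including (2), and Section 4 concludes. The longer proofs are in the Appendix.

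## 2 Pareto-mixture processes and their regional tail properties

### 2.1 The model and its dominant factors

**Assumption 1.** The process $Z$ and the variables $P_1,\ldots,P_k$ are independent. The paths of $Z$ are positive and continuous, and $\sup_DZ$ has finite moments of all positive orders. Each $P_j\ge1$ has a density $f_j$ such that $z^2f_j(z)$ is bounded and tends to some $\xi_j>0$ as $z\to\infty$. The weights $a_j$ are continuous and nonnegative, and $a(s)=\max_ja_j(s)>0$.

Put $Y=\ln Z$, $E_j=\ln P_j$ and $W=\ln X=Y+\sum_ja_jE_j$. The *gaps* and the set of *dominant factors* are

$$
\delta_j(s)=1-a_j(s)/a(s),\qquad J(s)=\{j:\delta_j(s)=0\}.
$$

Dividing $W$ by $a$ preserves the copulas and Assumption 1, so in all proofs we take $a\equiv1$. The density of $E_j$ is $g_j(t)e^{-t}$, where $g_j$ is bounded, vanishes for $t<0$, and tends to $\xi_j$.

Let $q_n(s)$ be the largest solution of $\Pr\{W(s)>q\}=1/n$. We write $H_n(A)$ for either of the events in (1). Both are measurable for every $A$, because $W(s)$ and $F_s\{X(s)\}$ are continuous in $s$. Throughout,

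$$
L=\ln n,\qquad \Lambda=\ln\ln n,
$$

and $c,C$ are positive constants that may change from line to line.

### 2.2 Order of growth

The *profile* of a site is the integer vector $\pi(s)$ with entries

$$
\pi_j(s)=\big\lfloor\ln\min\{L,\,1/\delta_j(s)\}\big\rfloor .
$$

Let $N_n(A)$ be the number of distinct profiles of sites in $A$.

**Proposition 1.** *Under Assumption 1 there are $c,C,n_0$ such that, for all $n\ge n_0$ and all $A\subset D$,*

$$
cN_n(A)\le\vartheta_n(A)\le CN_n(A),\qquad cN_n(A)\le\varrho_n(A)\le CN_n(A).
$$

Call $A$ a *class* if its sites share a profile $\pi$ and a dominant factor $i$, and put $|\pi|=\sum_{j\ne i}\pi_j$. Choose $t_0\ge0$ so that all $g_j\ge c$ on $[t_0,\infty)$ and $\Pr(\sup_D|Y|\le t_0)>0$. Define

$$
G_{i,\pi}=\Big\{\sup_D|Y|\le t_0,\ \ e^{\pi_j}\le8k(E_j-t_0)\le2e^{\pi_j}\text{ for all }j\ne i\Big\}.
$$

**Lemma 1.** *For all large $n$, all nonempty classes $A$ and all $w\in[L/2,2L]$,*

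$$
ce^{|\pi|-w}\le\Pr\big(\inf_AW>w,\ G_{i,\pi}\big)\le\Pr\big(\sup_AW>w\big)\le Ce^{|\pi|-w}.\tag{4}
$$

*Moreover, for the record event, $T_n(A)=n\Pr\{H_n(A)\mid W_1,\ldots,W_{n-1}\}$ satisfies $\mathrm E\,T_n(A)^2\le C$.*

**Proof of Lemma 1:** On $A$ we have $e^{-\pi_j-1}-1/L\le\delta_j\le e^{-\pi_j}$ and $1\le e^{\pi_j}\le L$. The event $\max_jE_j>2L$ has probability at most $Ce^{-2L}$. Outside it,

$$
\sup_AW\le\sup_DY+E_i+\sum_{j\ne i}(1-e^{-\pi_j-1})E_j+2k.
$$

Now $\Pr(E_i>t)\le Ce^{-t}$ for all real $t$, and $\mathrm E\,e^{(1-\delta)E_j}\le C/\delta$ for $\delta>0$. Conditioning on everything except $E_i$ gives the upper bound.

On $G_{i,\pi}$ we have $\delta_jE_j\le t_0+1$ for every $j$. Hence $\inf_AW\ge E_i+S-C$, where $S=\sum_{j\ne i}E_j\le kt_0+L/4$. For large $n$ we have $w-S+C\ge t_0$, so the first probability in (4) is at least $ce^{-w}\mathrm E(e^S;G_{i,\pi})$. This expectation is a constant times the product of the integrals of the $g_j$ over intervals of lengths $e^{\pi_j}/(8k)$. The lower bound follows.

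For the last claim, put $M=\max_{m<n}W_m$ and $w=L+|\pi|-\ln t$ with $1\le t\le\sqrt n$. Since $|\pi|\le k\Lambda$, (4) applies and gives

$$
\Pr(\inf_AM\le w)\le(1-ct/n)^{n-1}\le e^{-ct/2}.
$$

When $\inf_AM>w$, (4) also gives $T_n(A)\le Ct$. Together with $T_n(A)\le n$, this bounds the second moment. $\square$

**Proof of Proposition 1:** By (4), $q_n(s)=L+|\pi|+O(1)$ uniformly on each class. Thus both coefficients are at most $C$ on a class, by Lemma 1. They are subadditive, and any $A$ is a union of at most $kN_n(A)$ classes. This proves the upper bounds.

For some $i$, the set $A$ contains at least $N_n(A)/k$ sites with dominant factor $i$ and distinct profiles. For each such site, the $n$th replicate satisfies $G_{i,\pi(s)}$ and $W_n(s)>q_n(s)$ with probability at least $c/n$. Independently, the earlier replicates all stay below $q_n(s)$ with probability $(1-1/n)^{n-1}\ge1/e$. The events $G_{i,\pi(s)}$ are disjoint, because $2<e$ and $\pi_i=\lfloor\Lambda\rfloor$ at all these sites. Summing proves both lower bounds. $\square$

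**Corollary 1.** *Let Assumption 1 hold and let $D$ be connected. If $J(s)$ does not depend on $s$, then $\vartheta_n(D)$ and $\varrho_n(D)$ are bounded. Otherwise, for large $n$, both lie between $c\ln\ln n$ and $C(\ln\ln n)^{k^*-1}$, where $k^*=\max_s|J(s)|$.*

**Proof of Corollary 1:** If $J(s)$ is constant, each gap vanishes identically or is bounded away from zero, so $N_n(D)$ is bounded. Otherwise the range of some $\delta_j$ contains an interval $[0,c]$, and $\pi_j$ takes at least $\Lambda-C$ values. Near any site $s_0$, the entries $\pi_j$ with $j\notin J(s_0)$ are bounded, and one of the other entries equals $\lfloor\Lambda\rfloor$. Compactness gives $N_n(D)\le C\Lambda^{k^*-1}$. $\square$

### 2.3 Exact asymptotics

Suppose now that

$$
a_j(s)=a_0(s)\exp\{\beta_{j0}+\beta_j^\top x(s)\},\qquad j=1,\ldots,k,\tag{5}
$$

where $a_0>0$ and the covariate vector $x$ are continuous, and the $k$ vectors $(\beta_{j0},\beta_j)$ are distinct. Any positive weights can be written in this form, by taking $x=(\ln a_1,\ldots,\ln a_k)^\top$ and unit vectors $\beta_j$.

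For each set $J$ that occurs as some $J(s)$, put

$$
D_J=\{s:J(s)=J\},\qquad Q_J=\operatorname{conv}\{\beta_j:j\in J\}.
$$

Let $\Pi_J$ be the orthogonal projection onto the linear space parallel to $Q_J$. Let $r$ be the largest dimension of these polytopes, and let $\mathcal J$ be the collection of $J$ with $\dim Q_J=r$.

**Assumption 2.** The weights have the form (5), and $r\ge1$. For each $J\in\mathcal J$, the map $\Pi_Jx$ is open at the points of a dense subset of $D_J$. That is, it sends every neighbourhood in $D$ of such a point onto a neighbourhood of its image in the range of $\Pi_J$.

For $x(s)=s$, openness holds at every interior point of $D$. With unit vectors $\beta_j$ and smooth weights, it holds at interior points where the gradients of $\ln(a_j/a_i)$, $j\in J\setminus\{i\}$, are linearly independent for some $i\in J$.

A *flag* $\mathcal F$ of $Q_J$ is a chain of faces $F_0\subset\cdots\subset F_r=Q_J$ with $\dim F_l=l$. With $F_{-1}=\emptyset$, it splits the factors into blocks

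$$
B_l=\{j\in J:\beta_j\in F_l\setminus F_{l-1}\}\quad(0\le l\le r),\qquad B_{r+1}=\{1,\ldots,k\}\setminus J.
$$

The vectors $\beta_j$, $j\in J$, are distinct, so $B_0$ has one element. Put $b_l=|B_l|$ and define the probability density

$$
h(v)=\prod_{l=1}^r\frac{\exp(b_lv_l-e^{v_l})}{(b_l-1)!},\qquad v\in\mathbb R^r.
$$

The components that are not dominant on $D_J$ enter through

$$
V_J(s)=\frac{e^{Y_J(s)}}{\mathrm E\,e^{Y_J(s)}},\qquad Y_J(s)=\frac{Y(s)+\sum_{j\notin J}a_j(s)E_j}{a(s)}.
$$

Let $(\rho_m,\zeta_m,V_m)$ be the points of a Poisson process, independent of $V_J$, with intensity $\rho^{-2}d\rho\,d\zeta\,\Pr(V_J\in dV)$, where $\rho>0$ and $\zeta\in\mathbb R^r$. The process

$$
\eta(v,s)=\max_m\rho_m\,h(v+\zeta_m)\,V_m(s)\tag{6}
$$

is max-stable and stationary in $v$. Finally, put

$$
\psi^{\rm exc}_{\mathcal F}=\mathrm E\Big\{\sup_{D_J}V_J\Big\}\prod_{l=1}^r\frac{b_l^{b_l}e^{-b_l}}{(b_l-1)!},\qquad
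\psi^{\rm rec}_{\mathcal F}=\mathrm E\sup_{v\in\mathbb R^r,\ s\in D_J}\frac{h(v)V_J(s)}{\eta(v,s)}.\tag{7}
$$

**Proposition 2.** *Under Assumptions 1 and 2, the constants (7) are positive and finite, and*

$$
\frac{\vartheta_n(D)}{(\ln\ln n)^r}\to\frac1{r!}\sum_{\mathcal F}\psi^{\rm exc}_{\mathcal F},\qquad
\frac{\varrho_n(D)}{(\ln\ln n)^r}\to\frac1{r!}\sum_{\mathcal F}\psi^{\rm rec}_{\mathcal F},
$$

*where the sums run over all flags of all $Q_J$ with $J\in\mathcal J$.*

The proof is in Appendix A.1. The next result shows where these events occur. Let $\mathcal E_n$ be the set of sites at which the $n$th replicate exceeds its return level, or the set at which it sets a record. Let $\psi_{\mathcal F}$ be the matching constant in (7).

**Proposition 3.** *Let Assumptions 1 and 2 hold, and condition on $\mathcal E_n\ne\emptyset$. Then the diameter of $\{\pi(s):s\in\mathcal E_n\}$ is bounded in probability. For any measurable choice of $s_n\in\mathcal E_n$, the vector $\pi(s_n)/\ln\ln n$ converges in distribution to the following vector.*

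*Draw a flag with probability proportional to $\psi_{\mathcal F}$. Independently, let $U_1>\cdots>U_r$ be the ordered values of $r$ independent uniform variables on $(0,1)$, and put $U_0=1$ and $U_{r+1}=0$. The $j$th entry of the limit is $U_l$ for $j\in B_l$.*

The proof is in Appendix A.2.

*Remark 1:* A set $A$ of $d$ stations has $\vartheta_n(A)\le d$. Such a network therefore detects a fraction $O\{d/(\ln\ln n)^r\}$ of the regional exceedances, wherever the stations are placed.

## 3 Special cases

### 3.1 Two factors

Consider (2) on the unit square, with $Z^*$ continuous and $\alpha_0>0$. Suppose that the line $\beta(s)=\alpha_0$ meets the interior of the square, and let $D_J$ be the resulting segment. Then $r=1$, and there are two flags, each with $b_1=1$. Proposition 2 gives

$$
\vartheta_n(D)\sim\frac2e\;\mathrm E\Big[\sup_{s\in D_J}\exp\Big\{\frac{Z^*(s)}{\alpha_0}-\frac1{2\alpha_0^2}\Big\}\Big]\,\ln\ln n .
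$$

The expectation is the extremal coefficient of the segment for a Brown–Resnick process. By Proposition 1, $\vartheta_n$ stays bounded on the segment itself and on every closed set that avoids it.

By Proposition 3, a typical exceedance set lies entirely on one side of the line, and the two sides are equally likely. Its distance from the line is $(\ln n)^{-U+o_P(1)}$, with $U$ uniform on $(0,1)$. The ratio of its largest to its smallest distance from the line is bounded in probability. In the simulation design of Krupskii (2026), the line is $s_1+s_2=(1.5-\ln2)/2.5\approx0.32$.

### 3.2 Kernel weights in the plane

Let $a_j(s)=\alpha\exp(-\gamma\|s-t_j\|^2)$, with $\alpha,\gamma>0$ and distinct knots $t_j\in\mathbb R^2$. This has the form (5) with $x(s)=s$ and $\beta_j=2\gamma t_j$. The dominance regions are the Voronoi cells of the knots.

Suppose that $D$ contains at least one Voronoi vertex and has none on its boundary. Then $r=2$. At a vertex where $m$ cells meet, $Q_J$ is an $m$-gon, with $2m$ flags and $(b_1,b_2)=(1,m-2)$. The set $D_J$ is a single point, so $\mathrm E\sup_{D_J}V_J=1$. If $D$ contains $\nu_m$ such vertices, then

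$$
\vartheta_n(D)\sim(\ln\ln n)^2\sum_{m\ge3}\nu_m\,\frac{m\,(m-2)^{m-2}\,e^{1-m}}{(m-3)!}.
$$

A triple junction contributes $3e^{-2}$, and a junction of a square grid of knots contributes $16e^{-3}$. Neither value depends on $\alpha$, $\gamma$ or the law of $Z$.

### 3.3 Records at isolated junctions

**Proposition 4.** *In Proposition 2, suppose that $J\in\mathcal J$ has $r+1$ elements and that $D_J$ is a single point. The contribution of $J$ to the limit of $\varrho_n(D)/(\ln\ln n)^r$ is $1$ if $r=1$, and*

$$
\frac{51+8\ln2}{81}\approx0.698\qquad\text{if } r=2.
$$

The proof is in Appendix A.3.

*Remark 2:* Take $Z\equiv1$ and $a_j(s)=s_j$, and let $D$ be a compact neighbourhood of the centre of the open unit simplex. Then $\varrho_n(D)$ is the expected number of vertices of the convex hull of $n$ copies of $(E_1,\ldots,E_k)$ that are exposed by a direction in $D$. For independent exponential coordinates, it is asymptotic to $\ln\ln n$ in the plane and to $\frac{51+8\ln2}{81}(\ln\ln n)^2$ in three dimensions.

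## 4 Conclusion

A change of dominant factor does more than separate regions that are asymptotically independent. In the limit, almost all regional exceedances and records occur close to the boundaries, and specifically near the places with the most independent ties. When the weights are built from knots, the leading term is thus determined by the layout of the knots.

The growth is very slow. We have not obtained second-order terms, so the limits should not be used as numerical approximations at practical return periods. When Assumption 2 fails, Proposition 1 still gives the order of both coefficients, but not a constant.

## A Appendix

### A.1 Proof of Proposition 2

We cut the neighbourhood of each $D_J$ into windows of fixed size in logarithmic coordinates, in the spirit of Pickands (1969).

**Step 1: coordinates near a tie.** Fix $s_0\in D$, and put $J=J(s_0)$ and $y(s)=\Pi_J\{x(s)-x(s_0)\}$. On a compact neighbourhood of $s_0$, the gaps with $j\notin J$ are bounded away from zero, and

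$$
-\ln\{1-\delta_j(s)\}=\max_{i\in J}(\beta_i-\beta_j)^\top y(s),\qquad j\in J.\tag{8}
$$

If $J\in\mathcal J$, then $D_J$ is closed. To see this, let $s$ be a limit point of $D_J$ and let $j\in J(s)$. Since $J(s)\supset J$ and $r$ is maximal, $\beta_j=\sum_{i\in J}\lambda_i\beta_i$ with $\sum\lambda_i=1$. The function $\ln a_j-\sum\lambda_i\ln a_i$ is constant and vanishes at $s$. Hence $j$ is dominant on $D_J$, so $j\in J$.

For $J\in\mathcal J$, the statements above therefore hold on a compact neighbourhood $D_J^+$ of the whole of $D_J$. We take these neighbourhoods to be disjoint. On $D_J^+$, the function $y$ vanishes exactly on $D_J$, and $V_J$ is continuous with an integrable supremum.

Return to a general $J$, with $r'=\dim Q_J\ge1$. For each proper face $F$, choose $e_F$ in the range of $\Pi_J$ such that $e_F^\top\beta$ is maximized over $Q_J$ exactly on $F$. The simplicial cones

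$$
\mathcal C_{\mathcal F}=\Big\{\sum_{l=1}^{r'}t_le_{F_{l-1}}:t_l\ge0\Big\},
$$

one for each flag, form the barycentric subdivision of the normal fan of $Q_J$. They cover the range of $\Pi_J$ and have disjoint interiors.

If $y(s)\in\mathcal C_{\mathcal F}$, the maximum in (8) is attained at the element $i$ of $B_0$. For $j\in B_l$, the right side of (8) is then a combination of $t_1,\ldots,t_l$ with positive coefficients, since $\beta_j$ lies outside exactly the faces $F_0,\ldots,F_{l-1}$. Put $\tau_l=t_1+\cdots+t_l$ and $\tau_0=0$. For $j\in B_l$ with $1\le l\le r'$ we obtain

$$
c\tau_l\le\delta_j\le C\tau_l,\qquad\delta_j=\kappa_j\tau_l+O(\tau_{l-1}+\tau_l^2),\tag{9}
$$

where $\kappa_j=(\beta_i-\beta_j)^\top e_{F_{l-1}}>0$.

Thus the $r'$ numbers $\bar v_l=\min(\Lambda,-\ln\tau_l)\in[-C,\Lambda]$ determine the profile up to a bounded error. A neighbourhood of $s_0$ therefore has $O(\Lambda^{r'})$ profiles, and this is also true when $r'=0$. By compactness, the complement of the sets $D_J^+$ has $O(\Lambda^{r-1})$ profiles.

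**Step 2: windows.** Fix a small $\epsilon>0$ and a large $K$. With $u_0=1$ and $u_{r+1}=0$, put

$$
\Delta_\epsilon=\{u\in\mathbb R^r:u_l-u_{l+1}\ge\epsilon\text{ for }0\le l\le r\}.
$$

Its volume is $|\Delta_\epsilon|=\{1-(r+1)\epsilon\}^r/r!$. For $J\in\mathcal J$ and a flag $\mathcal F$ of $Q_J$, write $v(s)=(\ln\tau_l)_{l=1}^r$. For each $v^\circ\in K\mathbb Z^r$ with $u=-v^\circ/\Lambda\in\Delta_\epsilon$, define the *window*

$$
A=\{s\in D_J^+:y(s)\in\mathcal C_{\mathcal F},\ v(s)-v^\circ\in[0,K)^r\}.
$$

Each flag has $\{|\Delta_\epsilon|+o(1)\}(\Lambda/K)^r$ windows. For large $n$, the windows are disjoint, and each is a union of boundedly many classes.

Let $R$ be the part of $D$ outside all windows. Put $\bar v_0=\Lambda$ and $\bar v_{r+1}=0$. At a site of $R\cap D_J^+$, one of the differences $\bar v_l-\bar v_{l+1}$ is at most $\epsilon\Lambda+K$. By Step 1 and Proposition 1,

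$$
n\Pr\{H_n(R)\}\le C(\epsilon\Lambda+K)\Lambda^{r-1},\tag{10}
$$

where $C$ does not depend on $\epsilon$ or $K$.

**Step 3: a single window.** Fix a flag. In the record case, define $\eta$ by (6) on $\mathbb R^r\times D_J^+$. In the exceedance case, set $\eta\equiv1$. For $I\subset\mathbb R^r$, put

$$
\psi(I)=\mathrm E\sup_{v\in I,\ s\in D_J}\frac{h(v)V_J(s)}{\eta(v,s)}.
$$

In both cases $\psi(\mathbb R^r)=\psi_{\mathcal F}>0$, since the maximum of $bv-e^v$ is $b\ln b-b$.

On a compact set, the infimum of (6) is at least $\max_m\rho_m\inf\{h(\cdot+\zeta_m)V_m\}$. This variable has a Fréchet law, so its reciprocal has a finite mean. Only finitely many terms of (6) exceed a given positive level on the compact set, so $\eta$ is continuous. Stationarity and the decay of $h$ now give

$$
\sum_I\psi(I)\le C\sum_I\sup_Ih<\infty,\tag{11}
$$

where $I$ runs over the unit lattice cubes. In particular, $\psi_{\mathcal F}<\infty$.

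For a window $A$, let $S_A$ be the event that the factors of the $n$th replicate satisfy both of the following conditions.

(a) $-\ln\sum_{j\in B_l}\kappa_jE_j\in[v_l^\circ,v_l^\circ+K)$ for $1\le l\le r$.

(b) $|\ln(1+E_j)/\Lambda-u_l|<\epsilon/5$ for $j\in B_l$ and $0\le l\le r+1$.

**Lemma 2.** *Uniformly over the windows of $\mathcal F$,*

$$
\begin{aligned}
n\Pr\{H_n(A)\}&\to\Theta^+_{\mathcal F}(K)=\int_{\mathbb R^r}\psi(\zeta+[0,K]^r)\,d\zeta,\\
n\Pr\{H_n(A)\cap S_A\}&\to\Theta^-_{\mathcal F}(K)=\int_{[-K,0]^r}\psi(\zeta+[0,K]^r)\,d\zeta .
\end{aligned}
$$

*Proof:* It suffices to treat an arbitrary sequence of windows $A=A_n$. Constants in this proof may depend on $K$.

First, the set $\{(v(s)-v^\circ,s):s\in A\}$ converges to $[0,K]^r\times D_J$ in the Hausdorff metric. Indeed, $y\to0$ uniformly on $A$, so the sites of $A$ approach $D_J$. Conversely, for $v\in[0,K)^r$, the point of $\mathcal C_{\mathcal F}$ with $(\ln\tau_l)_l=v^\circ+v$ tends to zero. By Assumption 2, it is eventually a value of $y$ in any given neighbourhood of a point of $D_J$.

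Let $B_0=\{i\}$ and $J^*=J\setminus\{i\}$. For $j\in B_l$ with $1\le l\le r$, put $d_j=\kappa_je^{v^\circ_l}$, so that $cL^{\epsilon-1}\le d_j\le CL^{-\epsilon}$. Introduce

$$
z_j=d_jE_j\quad(j\in J^*),\qquad
\rho^*=\frac{\prod_{j\in J^*}d_j}{n\prod_{j\in J}\xi_j}\exp\Big(\sum_{j\in J}E_j\Big),
$$

and describe a replicate by $\omega=(\rho^*,z,Y,(E_j)_{j\notin J})$.

Let $\mu_n$ be $n$ times the law of $\omega$. Let $\mu$ be the product of $(\rho^*)^{-2}d\rho^*\,dz$, on $\rho^*>0$ and $z>0$, with the law of the remaining components. A change of variables gives

$$
\frac{d\mu_n}{d\mu}=\prod_{j\in J}\frac{g_j(E_j)}{\xi_j}.
$$

For fixed $\omega$, we have $E_j=z_j/d_j\to\infty$ and $E_j=O(L^{1-\epsilon})$ for $j\in J^*$. Hence $E_i=L\{1+o(1)\}$. It follows that the density is bounded and tends to one pointwise. It also follows that (b) holds for all large $n$.

On $A$ we have $W=\sum_{j\in J}E_j-\sum_{j\in J^*}\delta_jE_j+Y_J$. With $\theta_j(s)=\delta_j(s)/d_j$, there is therefore a deterministic function $q_n^*$ such that

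$$
\widetilde X_n(s):=e^{W(s)-q_n^*(s)}=\rho^*V_J(s)\prod_{j\in J^*}\theta_j(s)e^{-\theta_j(s)z_j}.\tag{12}
$$

By (9), $\theta_j(s)=e^{v_l(s)-v_l^\circ}\{1+o(1)\}$ uniformly on $A$, for $j\in B_l$. So, for each $\omega$, the difference $\widetilde X_n(s)-\widetilde X(v(s)-v^\circ,s)$ tends to zero uniformly on $A$. Here

$$
\widetilde X(v,s)=\rho\,h(v+\zeta)V_J(s),\qquad\zeta_l=\ln\sum_{j\in B_l}z_j,\qquad\rho=\rho^*\prod_{l=1}^r(b_l-1)!\,e^{-b_l\zeta_l}.
$$

Under Lebesgue measure in $z$, the variable $\zeta_l$ has density $e^{b_l\zeta_l}/(b_l-1)!$. The image of $\mu$ under $(\rho,\zeta,V_J)$ is thus the intensity used in (6). Condition (a) says that $-\zeta\in[0,K)^r$.

On the sets considered, both $\widetilde X_n$ and $\widetilde X$ are bounded by

$$
\bar X=C\rho^*\Big(\sup_{D_J^+}V_J\Big)\exp\Big(-c\sum_jz_j\Big),
$$

and $\mu(\bar X>t)<\infty$ for every $t>0$. By dominated convergence, $\mu_n\to\mu$ in total variation on each set $\{\bar X>t\}$.

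*Exceedances.* By (12), $\mu\{\widetilde X_n(s)>t\}=1/t$ for all $s\in A$ and $t>0$. Hence $q_n-q_n^*\to0$ uniformly on $A$. The exceedance event is $\{\sup_A\widetilde X_ne^{q_n^*-q_n}>1\}$. For each $\omega$, this supremum tends to the supremum of $\widetilde X$ over $[0,K]^r\times D_J$, which differs from one $\mu$-almost everywhere. Dominated convergence and integration over $\rho$ give both limits.

*Records.* As in Dombry et al. (2015), we condition on the past. For each $t>0$, the points $\omega_1,\ldots,\omega_{n-1}$ that fall in $\{\bar X>t\}$ form a binomial process. It converges in total variation to a Poisson process with intensity $\mu$ on that set.

We can therefore couple these points with a single Poisson process so that, with probability tending to one, the two agree on $\{\bar X>t_n\}$, where $t_n\downarrow0$ slowly enough. Let $\eta$ be the process (6) that it generates. Points outside $\{\bar X>t\}$ change either maximum by at most $t$. Thus

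$$
\sup_{s\in A}\Big|\max_{m<n}\widetilde X_n(s;\omega_m)-\eta(v(s)-v^\circ,s)\Big|\to0
$$

in probability.

Along any subsequence where this holds almost surely, the dominated convergence argument above applies, because $\eta$ is continuous and positive. Consequently

$$
T_n(A)\to\mu\Big\{\sup_{[0,K]^r\times D_J}\widetilde X/\eta>1\Big\}
$$

in probability. The same holds with $S_A$ imposed on the left and $-\zeta\in[0,K)^r$ on the right.

A window is a union of boundedly many classes, so Lemma 1 makes $T_n(A)$ uniformly integrable. Taking expectations, integrating over $\rho$ and using the stationarity of $\eta$ gives both limits. $\square$

**Step 4: summation.** The events $S_A$, over all windows of all flags, are disjoint. To see this, consider the numbers $\ln(1+E_j)/\Lambda$ together with the number $0$, which we assign to $B_{r+1}$. Under (b), two of them differ by less than $2\epsilon/5$ within a block, and by more than $3\epsilon/5$ between blocks. They therefore determine the ordered blocks, and hence $J$ and $\mathcal F$. Condition (a) then determines $v^\circ$.

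It follows that

$$
\sum_A\Pr\{H_n(A)\cap S_A\}\le\Pr\{H_n(D)\}\le\sum_A\Pr\{H_n(A)\}+\Pr\{H_n(R)\}.
$$

By Lemma 2 and (10), every limit point of $n\Pr\{H_n(D)\}/\Lambda^r$ lies between

$$
|\Delta_\epsilon|\sum_{\mathcal F}K^{-r}\Theta^-_{\mathcal F}(K)\qquad\text{and}\qquad|\Delta_\epsilon|\sum_{\mathcal F}K^{-r}\Theta^+_{\mathcal F}(K)+C\epsilon.\tag{13}
$$

As $K\to\infty$, monotone convergence gives

$$
K^{-r}\Theta^-_{\mathcal F}(K)=\int_{[0,1]^r}\psi\{K([0,1]^r-t)\}\,dt\to\psi_{\mathcal F}.
$$

For any integer $M$, subadditivity of $\psi$ gives

$$
\Theta^+_{\mathcal F}(K)\le(K+2M)^r\psi_{\mathcal F}+(K+1)^r\sum_{I\not\subset[-M,M]^r}\psi(I),
$$

where $I$ again runs over unit cubes. By (11) and $\Theta^+_{\mathcal F}\ge\Theta^-_{\mathcal F}$, we also have $K^{-r}\Theta^+_{\mathcal F}(K)\to\psi_{\mathcal F}$. Letting $K\to\infty$ and then $\epsilon\to0$ in (13) proves the proposition. $\square$

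### A.2 Proof of Proposition 3

Put $\Psi=\sum_{\mathcal F}\psi_{\mathcal F}/r!$ and fix a small $\gamma>0$. By Appendix A.1, we can choose $\epsilon<\gamma$ and $K$ so that the following hold for large $n$, conditionally on $H_n(D)$.

- The set $\mathcal E_n$ meets $R$ with probability at most $\gamma$.
- It meets a given window of $\mathcal F$ with probability within a factor $1\pm\gamma$ of $\psi_{\mathcal F}K^r/(\Psi\Lambda^r)$.

The expected number of sets met, among $R$ and the windows, is then at most $1+3\gamma$. At least one is always met. So $\mathcal E_n$ lies in a single window with probability at least $1-4\gamma$. The law of that window is within $O(\gamma)$, in total variation, of the law that gives each window of $\mathcal F$ a weight proportional to $\psi_{\mathcal F}$.

For each flag, the points $u=-v^\circ/\Lambda$ form a grid of mesh $K/\Lambda$ in $\Delta_\epsilon$. On a window, (9) gives $\pi_j(s)=u_l\Lambda+O(K)$ for $j\in B_l$ and $0\le l\le r+1$. Both claims follow on letting $n\to\infty$ and then $\gamma\to0$. $\square$

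### A.3 Proof of Proposition 4

Here $Q_J$ is a simplex. It has $(r+1)!$ flags, and every $b_l$ equals one. The contribution of $J$ is therefore $(r+1)\psi$, where $\psi$ is the common value of $\psi_{\mathcal F}^{\rm rec}$. Since $D_J$ is a point and $\mathrm E\,V_J=1$, we can absorb $V_m$ into $\rho_m$ and take $V_J=1$.

The *cell* of a Poisson point is the set of $v$ at which it attains the maximum in (6); see Dombry and Kabluchko (2018) for such tessellations. By the Mecke formula (Last and Penrose, 2017, Chapter 4), the points with a nonempty cell and with $\zeta\in[0,1]^r$ have expected number $\psi$. So $\psi$ is the intensity of cells. The same formula and (11) show that all cells are bounded.

In the coordinates $t_l=e^{v_l}$,

$$
\eta=t_1\cdots t_r\exp\Big\{\max_m(w_m-t^\top z_m)\Big\},
$$

where the points $(w_m,z_m)$ form a Poisson process with intensity $e^{-w}dw\,dz$ on $\mathbb R\times(0,\infty)^r$. In these coordinates the cells are convex polytopes. Almost surely, exactly $r+1$ of them meet at each vertex.

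We count the vertices with the multivariate Mecke formula, substituting $w_m=w+t^\top z_m$ for $m=0,\ldots,r$. The Jacobian is $\Delta(z)=|\det(z_1-z_0,\ldots,z_r-z_0)|$. The probability that no other point exceeds the level $w$ at $t$ is $\exp\{-e^{-w}/(t_1\cdots t_r)\}$. The density of vertices at $t$ is therefore

$$
\frac1{(r+1)!}\iint\Delta(z)\exp\Big\{-(r+1)w-\sum_{m=0}^rt^\top z_m-\frac{e^{-w}}{t_1\cdots t_r}\Big\}\,dw\,dz
=\frac{\mathrm E\,\Delta}{(r+1)\,t_1\cdots t_r}.
$$

In $\mathrm E\,\Delta$, all coordinates of $z_0,\ldots,z_r$ are independent standard exponential variables. In the coordinates $v$, the vertices thus have intensity $\mathrm E\,\Delta/(r+1)$.

For $r=1$, cells and vertices have the same intensity, and $\mathrm E\,\Delta=1$. Hence $(r+1)\psi=1$.

For $r=2$, almost surely no edge is horizontal, and the three angles at each vertex are less than $180^\circ$. Each vertex is therefore the top or the bottom point of exactly one cell, and each cell has one top and one bottom point. This correspondence commutes with translations of $v$, so vertices have twice the intensity of cells. Hence $3\psi=\mathrm E\,\Delta/2$.

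It remains to compute $\mathrm E\,\Delta$. Order the three points by their first coordinates. The two spacings are independent exponential variables with rates $2$ and $1$. Write them as $\sigma x$ and $\sigma(1-x)$, so that $(\sigma,x)$ has density $2\sigma e^{-\sigma(1+x)}$ on $(0,\infty)\times(0,1)$. If $e_1,e_2,e_3$ are the second coordinates, then

$$
\Delta=\sigma\,|e_2-(1-x)e_1-xe_3|.
$$

The variable inside the absolute value has mean zero, and its positive part has mean $1/\{(2-x)(1+x)\}$. Therefore

$$
\mathrm E\,\Delta=\int_0^1\frac{8\,dx}{(2-x)(1+x)^4}=\frac{34}{27}+\frac{16\ln2}{81},
$$

and $3\psi=(51+8\ln2)/81$. $\square$
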